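\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{examplecont}{Example \ref{ex:running} (Continued)}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}

\title{\bf Short Proofs for Price Cycles\\ in Ridesharing Platforms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Ridesharing drivers can provoke a price surge by logging off together. In a fluid model of one region, Yu, Ma and Wierman gave sufficient conditions for the resulting price cycle to be an equilibrium. They also proved that equilibrium cycles pay drivers less than the socially optimal steady state, provided that the market is dense enough and the distribution $F$ of rider values has $1/(1-F)$ convex. We give short, self-contained proofs of both theorems. The equilibrium proof needs no Bellman equation. The payoff proof consists of a tangent line and a conservation identity. It keeps the convexity assumption, removes the density assumption, and applies to every market-clearing cycle of the model, in equilibrium or not.
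\end{abstract}

\section{Introduction} \label{sec:intro}

A ridesharing platform raises its price when it sees few available cars. Drivers who know this can switch off their apps together, wait for the price to climb, and return. Their return pushes the price down until they leave again. \citet{yu2022}, henceforth YMW, introduced a model of these \emph{price cycles}. Its two central questions concern the drivers' incentives:
\begin{enumerate}[label=(\roman*)] \itshape
  \item When is each driver willing to follow the cycle, given that the others do?
  \item Does the group earn more than it would in the steady state the platform aims for?
\end{enumerate}
The main finding of YMW is that a cycle can be self-enforcing and still leave the drivers worse off. The two halves of this finding are their Theorems~4.2 and~4.3. In this paper we prove each half by a short direct argument, and obtain the second under weaker hypotheses.

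\subsection{Contributions}

\paragraph{The Model}
We use the model of YMW, restated in Section~\ref{sec:model}. Infinitesimal drivers and riders enter one region at constant rates. Time is costly, and pick-ups are faster when more drivers are online. A cycle alternates between a phase with all drivers offline and a phase with all drivers online. The benchmark is the socially optimal steady state (SOSS).

\paragraph{Main Results}
We first prove the sufficient condition of YMW for a market-clearing cycle to be an equilibrium (Theorem~\ref{thm:equilibrium}). The original proof derives a Bellman equation for a driver's optimal payoff, assuming that she switches status finitely often in bounded time. It then compares solutions of this equation in two cases. We instead bound the payoff of an arbitrary strategy by one integral. Under the two conditions of the theorem, this bound shows that a trip in hand is always worth at least as much as waiting.

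We then prove that if $1/(1-F)$ is convex, where $F$ is the distribution of rider values, every market-clearing cycle pays drivers strictly less than the SOSS (Theorem~\ref{thm:payoff}). YMW prove this for equilibrium cycles in dense markets. They compare waiting costs by a phase-plane analysis of the pricing policy, and they compare trip payoffs by an integral inequality together with the density assumption. Our observation is that pick-up costs should be counted together with waiting costs. A conservation identity turns their sum into the time integral of the function that the SOSS minimizes. This removes both the phase-plane analysis and the density assumption, and a tangent line handles the remaining term.

\subsection{Related Work}

Coordinated withholding of supply is also studied by \citet{schroeder2020}, who combine a game-theoretic model with fare data, and by \citet{tripathy2023} and \citet{bai2023}, who analyze collusion and the platform's response. Their models differ from the one used here. For the two theorems we consider, the only earlier proofs we know are those of YMW (Section~4 and Appendices~B, C and~E of the arXiv version). The model, the equilibrium conditions and our running example are all theirs.

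Our tools are classical. The conservation identity is a fluid form of the level-crossing and rate conservation arguments of queueing theory \citep{brill1977,miyazawa1994}. Comparing a periodic orbit with a steady state by discarding an exact derivative is also the idea behind dissipativity in control \citep{angeli2012}. For smooth distributions, convexity of $1/(1-F)$ is the regularity condition of \citet{myerson1981}; see \citet{ewerhart2013}. The tangent-line step is the familiar reason why a constant price is optimal in a fluid model with concave revenue \citep{gallego1994}. Finally, a single driver faces a selling problem with Poisson offers, of a kind that goes back to \citet{karlin1962}. The proofs below do not invoke results from any of these papers.

\section{Model \& Preliminaries} \label{sec:model}

Drivers enter the region at rate $\lambda_d>0$ and riders at rate $\lambda_r>\lambda_d$. A unit of time costs a driver $c_d>0$ and a rider $c_r\ge0$.\footnote{The SOSS is defined only when $c_d>0$, and a cycle can clear the market only when $\lambda_r>\lambda_d$.} With $n$ drivers online, a pick-up takes time $\eta(n)=\tau n^{-\alpha}$, where $\tau,\alpha>0$. A rider's value $V$ has a continuous distribution function $F$, and $\bar F\triangleq1-F$.

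At price $p$, a trip has \emph{effective cost} $p+c_r\eta(n)$ for the rider and \emph{net payoff} $p-c_d\eta(n)$ for the driver. Trips are dispatched at rate $\lambda_r\bar F(p+c_r\eta(n))$, or at rate zero if $n=0$. A dispatched driver leaves the region.

\subsection{Steady States}

In a steady state, dispatches balance driver arrivals. The effective cost is therefore a number $v^*$ with $\lambda_r\bar F(v^*)=\lambda_d$. If $n$ drivers are online, social welfare accrues at rate $\lambda_d\,\E[V\mid V\ge v^*]-K(n)$, where
\begin{equation} \label{eq:K}
  K(n)\triangleq\lambda_d(c_r+c_d)\eta(n)+c_dn
\end{equation}
is the cost of pick-ups and of waiting. The \emph{SOSS} $(p^*,n^*)$ is the steady state of highest welfare. Thus $n^*$ minimizes $K$ on $(0,\infty)$, and $p^*=v^*-c_r\eta(n^*)$. Over a time interval of length $T$, the total driver payoff at the SOSS is
\begin{equation} \label{eq:Ustar}
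  U^*\triangleq T\big(\lambda_d(p^*-c_d\eta(n^*))-c_dn^*\big)=\lambda_dTv^*-TK(n^*).
\end{equation}

\subsection{Price Cycles}

The platform can raise the price at speed at most $\ell_+>0$ and lower it at speed at most $\ell_->0$. The two trajectories that reach the SOSS at these speeds form a switching curve in the $(p,n)$ plane. The platform raises the price at full speed below this curve and lowers it at full speed above it.

Drivers agree on thresholds $\underline p<\bar p$. They log off when the price falls to $\underline p$ and log on when it reaches $\bar p$. One period, of length $T=t_2-t_0$, consists of
\begin{itemize}
  \item an \emph{offline phase} $[t_0,t_1)$, in which $p(t)$ rises from $\underline p$ to $\bar p$ at speed $\ell_+$; and
  \item an \emph{online phase} $[t_1,t_2)$, in which $p(t)$ falls back to $\underline p$ at speed $\ell_-$.
\end{itemize}
Let $N(t)>0$ be the number of drivers present, whether online or offline.\footnote{Nothing is lost by taking $N$ positive. The hypotheses of Theorem~\ref{thm:equilibrium} require $\eta(N)$ to be finite. In Theorem~\ref{thm:payoff}, if $N$ is allowed to touch zero, apply \eqref{eq:conservation} to $\min\{\eta,M\}$ and let $M\to\infty$, reading products with $q$ as zero where $q=0$. Either both sides of \eqref{eq:conservation} are finite and the proof is unchanged, or $U=-\infty$.} On $[t_1,t_2]$, write
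\[
  v(t)\triangleq p(t)+c_r\eta(N(t)),\qquad r(t)\triangleq p(t)-c_d\eta(N(t))
\]
for the effective cost and the net payoff. The dispatch rate $q(t)$ is $\lambda_r\bar F(v(t))$ in the online phase and zero in the offline phase. In both phases,
\begin{equation} \label{eq:dynamics}
  \dot N=\lambda_d-q.
\end{equation}
The total driver payoff over one period is
\begin{equation} \label{eq:U}
  U\triangleq\int_{t_1}^{t_2}q\,r\dd t-c_d\int_{t_0}^{t_2}N\dd t.
\end{equation}

A single driver has no effect on these quantities. Offers reach her as a Poisson process of intensity $\rho(t)\triangleq q(t)/N(t)$. In particular there are none in an offline phase, when a pick-up would in any case take infinitely long. A \emph{strategy} is a measurable function $\sigma:\R\to[0,1]$, giving the probability that she is online and takes an offer arriving at a given time. If she is unmatched at time $t$, her dispatch time $D$ and her \emph{continuation payoff} satisfy
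\begin{equation} \label{eq:u}
  \Pr[D>x]=\exp\Big(-\int_t^x\sigma\rho\Big),\qquad
  u(t,\sigma)\triangleq\E\big[r(D)-c_d(D-t)\big],
\end{equation}
with $u(t,\sigma)=-\infty$ if $\E[D]=\infty$. A driver who follows the thresholds takes the first offer that arrives.

\begin{definition}[YMW] \label{def:stable}
A price cycle is \emph{stable} if it has the following two properties.
\begin{enumerate}[label=\textup{(C\arabic*)}]
  \item Market clearing: $N(t_2)=N(t_0)$, so that all market quantities extend with period $T$. By \eqref{eq:dynamics}, this is equivalent to $\int_{t_1}^{t_2}q\dd t=\lambda_dT$.
  \item Best response: for every $t$, following the thresholds maximizes $u(t,\sigma)$ over all strategies $\sigma$.
\end{enumerate}
\end{definition}

\begin{example} \label{ex:running}
The ``asymmetric'' market of YMW has $\lambda_d=1$, $\lambda_r=5$, $c_r=0$, $c_d=0.08$, $\eta(n)=2/\sqrt n$, and $V$ uniform on $[0,1]$. Its SOSS is $(p^*,n^*)=(0.8,1)$. Take $(\ell_+,\ell_-)=(0.2,0.1)$, $(\underline p,\bar p)=(0.5,0.9)$, $(t_0,t_1,t_2)=(0,2,6)$ and $N(0)=2.5$. In the online phase,
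\[
  p=\frac{11-t}{10},\qquad q=5(1-p)=\frac{t-1}{2},\qquad N=\frac{19-(t-3)^2}{4}\in[2.5,\,4.75].
\]
Since $N(6)=2.5$, the market clears. The switching curve is $n=1+12.5(p-0.8)^2$ for $p\le0.8$ and $n=1-25(p-0.8)^2$ for $p\ge0.8$. It stays strictly between $0$ and $2.5$ for $p\in[0.5,0.9]$, so both phases agree with the platform's policy.
\end{example}

\section{Existence of Stable Cycles} \label{sec:existence}

In this section we give the sufficient condition of YMW for (C2). For $t$ in an online phase, let
\[
  h(t)\triangleq r(t)-\frac{c_d}{\rho(t)},\qquad H\triangleq\sup_{t_1<t<t_2}h(t),
\]
where $h(t)=-\infty$ if $\rho(t)=0$. A driver would expect to earn $h(t)$ if the market were frozen at time $t$.

\begin{theorem}[YMW, Theorem 4.2] \label{thm:equilibrium}
A market-clearing price cycle is stable if
\begin{align}
  \dot r(t)&\le c_d\quad\text{for all }t\in(t_1,t_2), \tag{C2.1}\label{eq:C21}\\
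  H&\le r(t_2)+c_d(t_1-t_0). \tag{C2.2}\label{eq:C22}
\end{align}
\end{theorem}

Since $r(t_2)=p(t_0)-c_d\eta(N(t_0))$, these are the original conditions, with weak inequalities in place of strict ones. The first says that delay within an online phase does not pay. The second says the same of waiting for the next online phase, once we know that no strategy beats the best frozen market.

\begin{proof}
Fix any strategy $\sigma$.

\emph{Step 1: $u(t,\sigma)\le H$ for all $t$.} We may assume $\E[D]<\infty$. By \eqref{eq:u}, $D$ has density $\sigma(x)\rho(x)\Pr[D>x]$, and $\sigma\le1$. Hence
\[
  \E\Big[\frac1{\rho(D)}\Big]\le\int_t^\infty\Pr[D>x]\dd x=\E[D-t],
\]
which gives $u(t,\sigma)\le\E[h(D)]\le H$.

\emph{Step 2: $u(t,\sigma)\le r(t)$ in every online phase.} By periodicity, take $t\in[t_1,t_2]$. A driver unmatched at $t_2$ must sit through an offline phase, so Step~1 and \eqref{eq:C22} give
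\[
  u(t_2,\sigma)\le H-c_d(t_1-t_0)\le r(t_2).
\]
Replacing her continuation payoff at $t_2$ by $r(t_2)$ can therefore only help her. With $D'=\min\{D,t_2\}$, we get
\[
  u(t,\sigma)\le\E\big[r(D')-c_d(D'-t)\big]\le r(t),
\]
where the last inequality is \eqref{eq:C21}.

\emph{Step 3: taking the first offer is optimal.} Start at any time $t$ and let $\theta$ be the time of the first offer. It has finite mean, as $\rho$ is periodic with positive integral. At time $\theta$ the driver either accepts and receives $r(\theta)$, or continues and expects $u(\theta,\sigma)\le r(\theta)$. Thus
\[
  u(t,\sigma)\le\E\big[r(\theta)-c_d(\theta-t)\big],
\]
and the right-hand side is the payoff from following the thresholds.
\end{proof}

\begin{examplecont}
Here $r=p-0.16/\sqrt N$. In the online phase $\dot N\le1/2$ and $N\ge2.5$, so $\dot r=-0.1+0.08\,\dot N/N^{3/2}<0$. Using $p=1-0.2q$ and $q+1/q\ge2$, we also have
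\[
  h=p-\frac{0.08N}{q}-\frac{0.16}{\sqrt N}\le1-0.2\Big(q+\frac1q\Big)-\frac{0.16}{\sqrt{4.75}}<0.53,
\]
whereas $r(t_2)+c_d(t_1-t_0)=0.66-0.16/\sqrt{2.5}>0.55$. The cycle is stable.
\end{examplecont}

\section{Driver Payoff Under Price Cycles} \label{sec:payoff}

We now compare the payoff $U$ in \eqref{eq:U} with the benchmark $U^*$ in \eqref{eq:Ustar}.

\begin{theorem} \label{thm:payoff}
Suppose that $1/\bar F$ is convex on the interval where $\bar F>0$. Then every market-clearing price cycle, and in particular every stable one, gives drivers a strictly lower total payoff than the SOSS. More precisely,
\begin{equation} \label{eq:loss}
  U\le U^*-\frac{\lambda_d(t_1-t_0)}{s},
\end{equation}
where $s\in(0,\infty)$ is the hazard rate of $V$ at $v^*$, that is, the right derivative of $\bar F(v^*)/\bar F(\cdot)$ at $v^*$.
\end{theorem}

Theorem~4.3 of YMW states that $U<U^*$ for stable cycles, under the same convexity assumption and the further density condition
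\begin{equation} \label{eq:density}
  1+\frac{\ell_-}{\ell_+}>\frac{\bar F(p^*-c_d\eta(n^*))}{\bar F(p^*+c_r\eta(n^*))}.
\end{equation}
It is therefore a special case of Theorem~\ref{thm:payoff}. The running example shows that dropping \eqref{eq:density} covers additional stable cycles.

\begin{examplecont}
The left-hand side of \eqref{eq:density} is $1.5$ and the right-hand side is $\bar F(0.64)/\bar F(0.8)=1.8$, so the density condition fails. Theorem~\ref{thm:payoff} applies with $s=5$ and gives $U/T\le U^*/T-1/15$, where $U^*/T=0.56$. This agrees with the value $U/T\approx0.2584$ that YMW compute for this cycle.
\end{examplecont}

The idea of the proof is that over one period $N$ crosses each level as much upward as downward. Departing drivers therefore see the same distribution of $N$ as arriving drivers. Arrivals come at a constant rate, so the average pick-up time per trip equals the average of $\eta(N)$ over time.

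\begin{proof}[Proof of Theorem~\ref{thm:payoff}]
\emph{Step 1: costs.} Since $N(t_2)=N(t_0)$, we have $\int_{t_0}^{t_2}\eta(N)\dot N\dd t=0$. By \eqref{eq:dynamics}, this says
\begin{equation} \label{eq:conservation}
  \int_{t_1}^{t_2}q\,\eta(N)\dd t=\lambda_d\int_{t_0}^{t_2}\eta(N)\dd t.
\end{equation}
Substitute $r=v-(c_r+c_d)\eta(N)$ in \eqref{eq:U} and use \eqref{eq:conservation}. As $n^*$ minimizes $K$,
\begin{equation} \label{eq:costs}
  U=\int_{t_1}^{t_2}q\,v\dd t-\int_{t_0}^{t_2}K(N)\dd t\le\int_{t_1}^{t_2}q\,v\dd t-TK(n^*).
\end{equation}

\emph{Step 2: revenue.} The function $\bar F(v^*)/\bar F(\cdot)$ is convex and nondecreasing, and it is finite near $v^*$. So $0\le s<\infty$, and the function lies above its tangent line at $v^*$. At any time in the online phase with $q>0$, this gives
\[
  1+s(v-v^*)\le\frac{\bar F(v^*)}{\bar F(v)}=\frac{\lambda_d}{q},
  \qquad\text{that is,}\qquad
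  s\,q\,(v-v^*)\le\lambda_d-q.
\]
The second form also holds when $q=0$. Integrate it over the online phase, where $\int q\dd t=\lambda_dT$:
\begin{equation} \label{eq:revenue}
  s\Big(\int_{t_1}^{t_2}q\,v\dd t-\lambda_dTv^*\Big)\le\lambda_d(t_2-t_1)-\lambda_dT=-\lambda_d(t_1-t_0).
\end{equation}
The right-hand side is negative, so $s>0$. Dividing \eqref{eq:revenue} by $s$ and combining it with \eqref{eq:costs} and \eqref{eq:Ustar} gives \eqref{eq:loss}.
\end{proof}

\section{Discussion \& Concluding Remarks} \label{sec:discussion}

The proof of Theorem~\ref{thm:payoff} uses neither the drivers' incentives nor the shape of the price path. In this model, when $1/\bar F$ is convex, drivers lose relative to the SOSS under any pricing rule that produces a market-clearing cycle with an offline and an online phase. The proof compares total payoffs only. The argument of YMW also shows, under their hypotheses, that waiting costs and net trip payoffs are each worse in a cycle. These two intermediate comparisons are not part of their theorem, and we neither use nor reprove them.

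The remaining theorem of YMW, on price floors (their Theorem~5.1), already has a short proof, which we recall for completeness. In the online phase $q\le\lambda_r\bar F(\underline p)$, and $T/(t_2-t_1)=1+\ell_-/\ell_+$. Market clearing therefore forces
\[
  \bar F(\underline p)\ge\Big(1+\frac{\ell_-}{\ell_+}\Big)\frac{\lambda_d}{\lambda_r}.
\]
Any floor at which $\bar F$ is below this level excludes all stable cycles. If $\bar F(p^*)$ is below this level, then by continuity such a floor can be placed below $p^*$.

The constant arrival rate of drivers is what turns the right-hand side of \eqref{eq:conservation} into a time average. It would be interesting to know what replaces Theorem~\ref{thm:payoff} when arrivals respond to the price, as they would in a city with several regions.

\end{document}
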